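\documentclass[twoside]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\HH{{\mathbb H}}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\C{{\mathcal C}}
\def\HS{{\rm HS}}
\def\op{{\rm op}}
\def\Ent{{\rm Ent}}

\title{How much over-parametrization is necessary?\\ Zero training error with an arbitrary set of frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

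\begin{document}
\maketitle

\begin{abstract}
A sufficiently over-parametrized periodic network can fit its training data exactly and still have a small maximal error. We prove that over-parametrization by a constant factor is necessary for every shift-invariant linear model on the torus. If $n$ frequencies are used to fit $M$ points, then for some labels of size at most $1$, every exact fit has uniform norm at least $c\log(en/(n-M+1))$. The constant is absolute: the dimension, the frequencies, the training points and the training algorithm are all arbitrary. The bound is attained, up to a constant factor, for all $n$ and $M$. We also prove that the failure cannot be confined to a negligible set of test points. If $n\to\infty$ and $M/n\to1$, then for a generic continuous target and noiseless labels, every sequence of exact fits is unbounded on a set of positive measure. If the models are stable for the square loss, every such sequence is unbounded almost everywhere.
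\end{abstract}

\section{Introduction}\label{intsect}

Modern regression models are often trained until the error on the training data is zero. Mhaskar and Poggio \cite{MP} proposed to study this practice as a question of approximation theory, without reference to a training algorithm. They measure the generalization error uniformly or pointwise, because such errors propagate well through the layers of a deep network. On the torus, they show that zero training error and a good uniform error are compatible once the degree exceeds a constant multiple of the reciprocal of the minimal separation of the data. For well spread data, this is over-parametrization by a constant factor.

It is natural to ask whether this factor is needed. For random inputs, the expected square loss has a peak when the number of parameters is close to the number of samples \cite{BHMM,MVSS,Hol}. That peak can be removed by designing the inputs: on equidistant points, trigonometric interpolation is an isometry for the square loss. In the uniform norm there are classical obstructions, but they concern the first $n$ frequencies. A network may use any frequencies at all, and may adapt them to the training inputs.

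We consider the following questions.
\begin{enumerate}
\item Can some choice of frequencies, training points and training algorithm make zero training error uniformly stable with only $(1+o(1))M$ parameters for $M$ samples?
\item What is the best possible trade-off between the number of surplus parameters and the uniform error?
\item If uniform convergence is lost, can one still have convergence at almost every test point?
\end{enumerate}
The answer to the first and third questions is no. The answer to the second is that, with $n$ parameters, the least possible amplification of errors in the labels is of exact order
$$
\log\frac{en}{n-M+1},
$$
with constants independent of the dimension.

There are two difficulties. First, an arbitrary set of frequencies has no notion of degree, density or boundary, and there is no product formula for the fundamental functions of interpolation. Second, the interpolant is not unique when $n>M$. An algorithm may spend the surplus parameters after seeing the labels, so it does not define a projection, and the theory of minimal projections does not apply. We overcome this with random labels that contain more independent copies of a bad pattern than there are surplus parameters, and that nevertheless stay in $[-1,1]$. The bad pattern comes from the proof of Littlewood's conjecture by McGehee, Pigno and Smith \cite{MPS}. For the third question, we must also allow the algorithm to give up on a small set of test points that depends on the labels.

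Section~\ref{backsect} contains the notation and a discussion of earlier work. The main theorems are stated in Section~\ref{shallowsect}, and their consequences for deep networks in Section~\ref{deepsect}. The proofs are in Section~\ref{pfsect}.

\section{Background}\label{backsect}

\subsection{Notation}

Let $\TT^q=\RR^q/(2\pi\ZZ)^q$. Integrals over $\TT^q$, the measure $|E|$ of a set, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ refer to the Haar probability measure. The uniform norm is $\|\cdot\|$, and $C^*$ is the space of real continuous functions on $\TT^q$. The Euclidean norm of a vector $v$ is $|v|$. The operator norm and the Hilbert--Schmidt norm are $\|\cdot\|_\op$ and $\|\cdot\|_\HS$.

We write $e_k(x)=\exp(ik\cdot x)$. For a set $\Omega\subset\ZZ^q$ with $n$ elements, let
$$
\HH(\Omega)=\mathsf{span}\{e_k:k\in\Omega\},\qquad D_\Omega=\sum_{k\in\Omega}e_k .
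$$
The training inputs form a set $\C=\{x_1,\dots,x_M\}\subset\TT^q$ of $M\ge1$ points. We put
$$
R:\HH(\Omega)\to\CC^M,\quad RT=(T(x_j))_{j=1}^M,\qquad Z=\ker R .
$$
An \emph{interpolant} of the labels $y$ is any $T\in\HH(\Omega)$ with $RT=y$. The pair $(\Omega,\C)$ is \emph{admissible} if $R$ is onto, that is, if zero training error is always attainable. Then $\dim Z=n-M$.

\medskip
\noindent\textbf{The constant convention}\\
\emph{The letter $c$ denotes a positive absolute constant, which may change from one occurrence to the next. Dependence on the dimension is shown by writing $c(q)$.}

\subsection{Networks, shift invariance and stability}\label{netsect}

The spaces $\HH(\Omega)$ are exactly the finite dimensional spaces of continuous complex functions on $\TT^q$ that are invariant under all shifts. If $\Omega=-\Omega$, the real members of $\HH(\Omega)$ are the shallow networks $\sum a_k\cos(k\cdot x+b_k)$ with weights in $\Omega$, and they have $n$ free real parameters. Allowing complex interpolants only strengthens our lower bounds. The set $\Omega$ may depend on $\C$ in any way, but not on the labels.

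For an admissible pair we define the \emph{stability constant}
\begin{equation}\label{Lambdadef}
\Lambda=\Lambda(\Omega,\C)=\max_{y\in[-1,1]^M}\ \min\{\|T\|:T\in\HH(\Omega),\ RT=y\}\ \ge1 .
\end{equation}
It describes what the best algorithm can achieve. Let $f\in C^*$, and suppose that the real labels satisfy $|y_j-f(x_j)|\le\epsilon$. By correcting a best approximation to $f$, we obtain an interpolant with
\begin{equation}\label{upperstab}
\|f-T\|\le\Lambda\epsilon+(1+2\Lambda)\,{\rm dist}(f,\HH(\Omega)).
\end{equation}
Conversely, let $y^*$ be extremal in \eqref{Lambdadef}. If $T_\pm$ interpolate the labels $f(x_j)\pm\epsilon y_j^*$, then $(T_+-T_-)/(2\epsilon)$ interpolates $y^*$. Hence, for one of the two signs, \emph{every} interpolant satisfies
\begin{equation}\label{lowerstab}
\|f-T\|\ge\Lambda\epsilon .
\end{equation}

\subsection{Interpolatory approximation}

For consecutive frequencies in one variable and $n=M$, Faber's theorem gives $\Lambda\ge c\log n$. Gr\"unwald and Marcinkiewicz found continuous functions whose Lagrange interpolants at the Chebyshev nodes diverge everywhere. Erd\H os and V\'ertesi \cite{EV} proved divergence almost everywhere for arbitrary nodes on an interval. We refer to \cite{SV} for this theory, and to \cite{Tao} for recent sharp local estimates.

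Erd\H os \cite{Er} showed that raising the degree by a factor $1+\varepsilon$ restores convergence for suitable nodes; see also \cite{EKS}. He asked whether divergence persists when $\varepsilon$ tends to zero \cite[Problem~1152]{Bl}. For consecutive frequencies in one variable, the logarithmic growth of the interpolation constant near the critical density is due to Olevskii and Ulanovskii \cite{OU}. Yang \cite{Ya} uses their estimate to treat algebraic polynomials that may also miss a few labels. In several variables, the critical density is studied for balls and other convex spectra in \cite{OC,Crit}. Over-parametrized polynomial interpolation is related to double descent in \cite{WW}.

For an arbitrary $\Omega$, the closest earlier result that we know concerns the case $n=M$. Interpolation is then a projection, and averaging it over shifts gives $\Lambda\ge c\int|D_\Omega|$ (cf.\ \cite{Ru}). The solution of Littlewood's conjecture \cite{Ko,MPS} gives $\int|D_\Omega|\ge c\log n$. This argument does not cover surplus parameters, and it gives no information on the size of the set of divergence.

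\section{Shallow networks}\label{shallowsect}

We begin with a classical construction, which shows what surplus parameters can do.

\begin{example}\label{vpexample}
{\rm Let $q=1$, $\Omega=\{0,\dots,n-1\}$, $x_j=2\pi j/M$ with $M\le n$, and $s=n-M+1$. The function
$$
\ell=\Big(\frac1M\sum_{k=0}^{M-1}e_k\Big)\Big(\frac1s\sum_{k=0}^{s-1}e_k\Big)\in\HH(\Omega)
$$
equals $1$ at the origin and vanishes at the other points of $\C$. So $\sum_jy_j\ell(\cdot-x_j)$ interpolates $y$. For $|t|\le\pi$ we have $|\ell(t)|\le\min(1,\pi/(M|t|))\min(1,\pi/(s|t|))$. Therefore
\begin{equation}\label{vpbound}
\Lambda\le\max_x\sum_j|\ell(x-x_j)|\le c+c\sum_{r=1}^M\frac1r\min\Big(1,\frac M{sr}\Big)\le c\log\frac{en}s .
\end{equation}
The same example works on $\TT^q$ if one uses only the first coordinate.

Now center $\Omega$ at the origin and take tensor products. For each $\varepsilon>0$ we obtain pairs with $\Omega=\{-N,\dots,N\}^q$, $M\ge(1-\varepsilon)n$, and $\Lambda$ bounded independently of $N$. By \eqref{upperstab}, every $f\in C^*$ then has interpolants that converge to it uniformly.\qed}
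\end{example}

For an integer $s\ge1$, we define a truncated Lebesgue constant by
\begin{equation}\label{Lsdef}
L_s(\Omega)=\sup\Big\{\Big|\int D_\Omega F\Big|:\ F:\TT^q\to[-1,1]\mbox{ Borel},\ \|F\|_2^2\le1/s\Big\}.
\end{equation}
Thus $L_1(\Omega)$ is comparable to $\int|D_\Omega|$, and $L_s(\Omega)\ge\frac12\int_S|D_\Omega|$ whenever $|S|\le1/s$. Our first theorem extends the averaging principle for projections to arbitrary, possibly nonlinear, choices of interpolants.

\begin{theorem}\label{avgtheo}
For every admissible pair,
$$
\Lambda(\Omega,\C)\ge\frac17\,L_{n-M+1}(\Omega).
$$
\end{theorem}

The next theorem shows that no choice of frequencies and points improves on Example~\ref{vpexample}.

\begin{theorem}\label{logtheo}
For every $q\ge1$ and every admissible pair on $\TT^q$,
\begin{equation}\label{loglaw}
\Lambda(\Omega,\C)\ge c\log\frac{en}{n-M+1}.
\end{equation}
For all $q\ge 1$ and $n\ge M\ge1$, there is an admissible pair for which the reverse inequality holds with another absolute constant.
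\end{theorem}

\begin{rem}
{\rm Equivalently, $\Lambda\le A$ forces $n-M+1\ge e^{-cA}n$. A fixed proportion of the parameters must be surplus. Invariance under \emph{all} shifts is essential: periodic piecewise linear splines on a uniform grid are invariant under the shifts of the grid, and interpolate with $n=M$ and stability constant $1$.}
\end{rem}

\begin{rem}
{\rm Since the constant does not depend on $q$, \eqref{loglaw} also holds for arbitrary real frequencies, with the uniform norm taken over $\RR^q$. Indeed, let $\omega_1,\dots,\omega_p$ be a basis of the group generated by the frequencies. By Kronecker's theorem, $x\mapsto(\omega_1\cdot x,\dots,\omega_p\cdot x)$ has dense range in $\TT^p$, and this transfers the problem to $\TT^p$.}
\end{rem}

For the polynomials of bounded spherical degree used in \cite{MP}, the logarithm is replaced by a power.

\begin{cor}\label{ballcor}
Let $q\ge2$, $N\ge1$ and $\Omega=\{k\in\ZZ^q:|k|<N\}$. For every admissible pair $(\Omega,\C)$,
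$$
\Lambda(\Omega,\C)\ge c(q)\Big(\frac n{n-M+1}\Big)^{(q-1)/(2q)} .
$$
\end{cor}

We turn to pointwise errors for a fixed target without noise. Given admissible pairs $(\Omega_\nu,\C_\nu)$ of sizes $n_\nu$, $M_\nu$, an \emph{interpolating sequence} for $f$ is any sequence $T_\nu\in\HH(\Omega_\nu)$ with $T_\nu=f$ on $\C_\nu$. It may be chosen with full knowledge of $f$.

\begin{theorem}\label{pointtheo}
Let $q\ge1$, and let $(\Omega_\nu,\C_\nu)$ be admissible pairs on $\TT^q$ with $n_\nu\to\infty$ and $M_\nu/n_\nu\to1$. There is a dense $G_\delta$ set $\mathcal R\subset C^*$ for which at least one of the following statements holds.
\begin{enumerate}
\item[{\rm(I)}] There is $\beta>0$ such that for every $f\in\mathcal R$, every interpolating sequence for $f$, and every $\lambda>0$,
$$
\limsup_{\nu\to\infty}|\{|T_\nu|>\lambda\}|\ge\beta.\qquad\mbox{(Blow-up in measure)}
$$
\item[{\rm(II)}] For every $f\in\mathcal R$ and every interpolating sequence for $f$,
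$$
\limsup_{\nu\to\infty}|T_\nu(x)|=\infty\quad\mbox{for almost every }x.\qquad\mbox{(Blow-up almost everywhere)}
$$
\end{enumerate}
In both cases, every interpolating sequence for every $f\in\mathcal R$ is unbounded at each point of a set of positive measure. This measure is bounded below independently of $f$ and of the sequence.
\end{theorem}

\begin{rem}
{\rm Suppose that each $f\in C^*$ has some interpolating sequence with bounded square loss. Then (I) is impossible by Chebyshev's inequality, so (II) holds. Thus, without over-parametrization by a constant factor, a scheme that behaves well for the square loss fails at almost every test point. This applies, for instance, when $\C_\nu$ is a finite subgroup of $\TT^q$, by Parseval's identity.}
\end{rem}

\begin{rem}
{\rm The hypothesis $M_\nu/n_\nu\to1$ carries no rate. By Example~\ref{vpexample}, it cannot be replaced by $M_\nu/n_\nu\ge1-\varepsilon$ for any $\varepsilon>0$. No separation or distribution property of the training points is assumed.}
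\end{rem}

\section{Deep networks}\label{deepsect}

In \cite{MP}, a deep network is a directed acyclic graph whose nodes evaluate trigonometric polynomials. Its output is $T\circ\Psi$, where $T\in\HH(\Omega)$ belongs to the sink, and $\Psi:\TT^p\to\TT^q$ is the continuous map computed by the other nodes. Suppose that $\Psi$ and $\Omega$ are fixed before the labels are seen, as when the last layer of a pre-trained network is fitted. The sink then sees the data $\Psi(\C)$. Since our theorems hold for all data sets, no rearrangement of the data by the hidden layers can help.

\begin{cor}\label{deepcor}
{\rm(a)} Let $\Psi$ be onto and one-to-one on $\C$, and let $(\Omega,\Psi(\C))$ be admissible. For every continuous real target $f$ and every $\epsilon>0$, there are labels within $\epsilon$ of the values of $f$ such that every network with zero training error satisfies
$$
\|f-T\circ\Psi\|\ge c\,\epsilon\log\frac{en}{n-M+1}.
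$$
{\rm(b)} Let the pairs $(\Omega_\nu,\Psi(\C_\nu))$ be as in Theorem~\ref{pointtheo}. Suppose that $\Psi$ maps the test distribution to a measure equivalent to the Haar measure. Then there is a continuous target of the form $f\circ\Psi$ for which every sequence $T_\nu\circ\Psi$ with zero training error is unbounded at a random test point with positive probability.
\end{cor}

\section{Proofs}\label{pfsect}

\subsection{Preliminary results}

The first lemma places $s$ independent copies of a pattern $F$ in a single function with values in $[-1,1]$. The correlation with each copy remains exactly linear. The device is a variant of the complex Riesz products of Salem and Zygmund \cite{SZ}.

\begin{lemma}\label{labellemma}
Let $F:\TT^q\to[-1,1]$ be a Borel function with $\|F\|_2^2\le1/s$. Let $t_1,\dots,t_s$ be uniform on $\TT^q$ and $\sigma_1,\dots,\sigma_s$ be uniform signs, all independent. Put
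\begin{equation}\label{Gdef}
G(x)=\sum_{i=1}^s\sigma_i\arcsin F(t_i-x).
\end{equation}
There is $\kappa\in[1/e,1]$ such that $\EE\,[\sigma_i\sin G(x)\mid t_i]=\kappa F(t_i-x)$ for all $i$ and $x$.
\end{lemma}

\begin{proof}
Write $G(x)=\sigma_ia+G'$, where $a=\arcsin F(t_i-x)$. Then $\sigma_i\sin G(x)=\sin a\cos G'+\sigma_i\cos a\sin G'$. The second term has conditional mean zero. By independence and symmetry,
$$
\kappa:=\EE\cos G'=\Big(\int\sqrt{1-F^2}\Big)^{s-1}\ge(1-1/s)^{s-1}\ge1/e ,
$$
with $\kappa=1$ when $s=1$.
\end{proof}

The second lemma is the construction of McGehee, Pigno and Smith \cite{MPS}. We give the proof because we need to start from a large block and to keep track of the $L^2$ norm. Call $\alpha\in\RR^q$ \emph{generic} if $\alpha\cdot k\ne0$ for all nonzero $k\in\ZZ^q$. Let $S_b$ be the orthogonal projection of $L^2$ onto the closed span of $\{e_k:\alpha\cdot k\le b\}$.

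\begin{lemma}\label{mpslemma}
Let $\alpha$ be generic. For $1\le l\le J$, let $\Omega^l\subset\ZZ^q$ be a finite set with at least $p_l>0$ elements, where $p_{l+1}\ge25p_l$. Put $f_l=D_{\Omega^l}/\#\Omega^l$ and $b_l=\max_{k\in\Omega^l}\alpha\cdot k$. There is a continuous complex function $F$ with $\|F\|\le1$ and $\|F\|_2^2\le1/(2p_1)$ such that
\begin{equation}\label{mpsineq}
\Big|2\langle g,F\rangle-\sum_{l=1}^J\langle g,f_l\rangle\Big|\le2\sum_{l=1}^{J-1}p_{l+1}^{-1/2}\|S_{b_l}g\|_2,\qquad g\in L^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|f_l\|\le1$ and $\|f_l\|_2\le p_l^{-1/2}$. Choose a real trigonometric polynomial $P_l\ge|f_l|$ with $\|P_l\|_2\le1.1p_l^{-1/2}$, and put
$$
h_l=\hat P_l(0)+2\sum_{\alpha\cdot k<0}\hat P_l(k)e_k .
$$
Then $\Re h_l=P_l$ and $\|h_l\|_2\le\sqrt2\|P_l\|_2\le1.6p_l^{-1/2}$. Define $F_0=0$, $F_l=e^{-h_l}F_{l-1}+f_l/2$, and $F=F_J$. Since $e^{-t}+t/2\le1$ on $[0,1]$, induction gives $\|F_l\|\le1$. Also,
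$$
2F=\sum_{l=1}^Jf_le^{-H_l},\qquad H_l=\sum_{r>l}h_r,\qquad\Re H_l\ge0 .
$$
Hence $\|F\|_2\le\frac12\sum_lp_l^{-1/2}\le\frac58p_1^{-1/2}$.

The function $f_l(e^{-H_l}-1)$ lies in the range of $S_{b_l}$, and vanishes for $l=J$. Since $|e^{-z}-1|\le|z|$ when $\Re z\ge0$, its $L^2$ norm is at most $\|H_l\|_2\le2p_{l+1}^{-1/2}$. This proves \eqref{mpsineq}.
\end{proof}

\subsection{Proofs of the uniform estimates}

\noindent\textbf{Proof of Theorem~\ref{avgtheo}.}
Let $s=n-M+1$, and let $Uy=\sum_jy_j\ell_j$ be the interpolant of least $L^2$ norm. Then $UR=I-\Pi_Z$, where $\Pi_Z$ is the orthogonal projection onto $Z$. The function $g(t)=\sum_j\ell_j(x_j+t)$ belongs to $\HH(\Omega)$, and
$$
\hat g(k)=\sum_je_k(x_j)\hat\ell_j(k)=\langle URe_k,e_k\rangle=1-\|\Pi_Ze_k\|_2^2,\qquad k\in\Omega .
$$
Therefore
\begin{equation}\label{gD}
\|D_\Omega-g\|_2^2\le\sum_{k\in\Omega}\|\Pi_Ze_k\|_2^2=\dim Z<s .
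\end{equation}

Let $F$ be as in \eqref{Lsdef}, and use the random labels $y_j=\sin G(x_j)$ from \eqref{Gdef}. Lemma~\ref{labellemma} gives
\begin{equation}\label{corr}
\EE\sum_{i=1}^s\sigma_i(Uy)(t_i)=s\kappa\sum_j\int\ell_j(t)F(t-x_j)\,dt=s\kappa\int gF .
\end{equation}
For each outcome, $y$ has an interpolant $T$ with $\|T\|\le\Lambda$. Then $Uy=T-\Pi_ZT$ and $\|\Pi_ZT\|_2\le\Lambda$. If $\psi_1,\dots,\psi_{s-1}$ is an orthonormal basis of $Z$, the Schwarz inequality yields
$$
\Big|\sum_{i}\sigma_i(Uy)(t_i)\Big|\le s\Lambda+\Lambda\Big(\sum_{r=1}^{s-1}\Big|\sum_i\sigma_i\psi_r(t_i)\Big|^2\Big)^{1/2}.
$$
Neither side depends on the choice of $T$. The sum under the square root has expectation $s(s-1)$. Together with \eqref{corr}, this shows that $|\int gF|\le2e\Lambda$. By \eqref{gD}, $|\int D_\Omega F|\le2e\Lambda+1\le7\Lambda$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{logtheo}.}
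Let $s=n-M+1$ and $p_l=25^{l-1}s$. Let $J$ be the largest integer with $p_1+\dots+p_J\le n$. Then $J\ge1$ and $J\ge c\log(en/s)$. Order $\Omega$ by increasing $\alpha\cdot k$ for a generic $\alpha$. Let $\Omega^1$ consist of the first $p_1$ elements, $\Omega^2$ of the next $p_2$, and so on. Then
$$
\langle D_\Omega,f_l\rangle=1,\qquad\|S_{b_l}D_\Omega\|_2^2=p_1+\dots+p_l\le p_{l+1}/24 .
$$
Since $2/\sqrt{24}<1/2$, the function $F$ of Lemma~\ref{mpslemma} satisfies $|\langle D_\Omega,F\rangle|\ge J/4$. Using its real or imaginary part, we get $L_s(\Omega)\ge J/8$. Now \eqref{loglaw} follows from Theorem~\ref{avgtheo}. The reverse inequality is \eqref{vpbound}.\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{ballcor}.}
Let $B\subset\RR^q$ be the ball of radius $N$ about the origin, and $\Phi(t)=\int_Be^{i\xi\cdot t}d\xi$. The union of the unit cubes centered at the points of $\Omega$ differs from $B$ by a set of volume at most $c(q)N^{q-1}$. By Plancherel's theorem,
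$$
\Big\|D_\Omega(t)\prod_{r=1}^q\frac{\sin(t_r/2)}{t_r/2}-\Phi(t)\Big\|_{L^2(\RR^q)}\le c(q)N^{(q-1)/2}.
$$
Let $1/N\le a\le1$. The standard asymptotics of the Bessel function $J_{q/2}$ give $\int_{|t|\le a}|\Phi|\ge c(q)(Na)^{(q-1)/2}$. Hence, by the Schwarz inequality,
$$
\int_{|t|\le a}|D_\Omega|\ge\big(c(q)-c'(q)a^{1/2}\big)(Na)^{(q-1)/2}.
$$
Take $s=n-M+1$ and $a=a_0s^{-1/q}$. Choose $a_0=a_0(q)\le1$ so small that the first factor is at least $c(q)/2$. The set $\{|t|\le a\}$ has measure at most $1/s$, and $n$ is comparable to $N^q$. So the result follows from Theorem~\ref{avgtheo} if $Na\ge1$, and from $\Lambda\ge1$ otherwise.\qed

\subsection{Exceptional sets that depend on the labels}

We use the following case of \cite[Theorem~2.1]{RV}. If $\sigma$ is a vector of independent uniform signs and $\Pi$ is an orthogonal projection of rank $d$, then
\begin{equation}\label{conc}
\PP\big(\big||\Pi\sigma|-\sqrt d\big|>u\big)\le2e^{-cu^2},\qquad u>0 .
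\end{equation}
For a complex $\Pi$, apply the cited theorem to its real and imaginary parts, stacked into one real matrix. It follows from \eqref{conc} that for any $N$ projections of rank at most $d$,
\begin{equation}\label{maxconc}
\EE\max_\Pi|\Pi\sigma|^2\le c(d+1+\log N).
\end{equation}
We also recall that for $\theta\le1/2$, a set of $N$ elements has at most $e^{N\Ent(\theta)}$ subsets of size at most $\theta N$. Here $\Ent(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

Let $\rho$ be a positive continuous function on $\TT^q$. We equip $\HH(\Omega)$ with the norm $\|T\|_\rho^2=\int\rho|T|^2$, and put
$$
K(x)=\max\{|T(x)|^2:T\in\HH(\Omega),\ \|T\|_\rho=1\},\qquad d\mu=\frac{\rho K}n\,dx .
$$
The function $K$ is the sum of the squared moduli of an orthonormal basis, so $\mu$ is a probability measure. For an admissible pair, let $R^+y$ be the interpolant of least norm $\|\cdot\|_\rho$. Let $a_1\ge\dots\ge a_M$ be the singular values of $R^+$, and
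$$
\tau(u)=\sum_{d>un}a_d^2 .
$$
The next lemma passes from interpolants that are controlled only outside small sets to a linear operator that is controlled everywhere. Sampling from $\mu$ is a device from weighted least squares \cite{CM}.

\begin{lemma}\label{linlemma}
For every $\delta\in(0,1)$ there are $\beta>0$ and $n_0$, depending only on $\delta$, with the following property. Let $n\ge n_0$, $M\ge(1-\beta)n$, $C>0$, and let $E$ be a Borel set. Suppose that for every $y\in\{\pm1\}^M$ there are two interpolants $T_y,T_y'$ and a Borel set $B_y$ such that
$$
\mu(B_y)\le2\beta,\qquad\int_{\TT^q\setminus B_y}\rho|f_y|^2\le C,\qquad\mbox{where }f_y=1_ET_y+(1-1_E)T_y' .
$$
Then $\tau(\delta)\le128C$.
\end{lemma}

\begin{proof}
Let $N=n\lceil64/\delta\rceil$. Draw $\zeta_1,\dots,\zeta_N$ independently from $\mu$, and for any function $f$ put
$$
\Gamma f=\Big(\sqrt{n/(NK(\zeta_i))}\,f(\zeta_i)\Big)_{i=1}^N .
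$$
Then $\EE|\Gamma f|^2=\int\rho|f|^2$. On $\HH(\Omega)$, the operator $\Gamma^*\Gamma$ is the average of $N$ independent positive operators of rank one, each with trace $n$ and mean $I$. Hence $\EE\|\Gamma^*\Gamma-I\|_\HS^2\le n^2/N$.

Let $I_y=\{i:\zeta_i\in B_y\}$. By Markov's inequality, we can fix the points so that $\|\Gamma^*\Gamma-I\|_\HS^2\le4n^2/N$, and so that the averages over $y$ of $\#I_y$ and of $\sum_{i\notin I_y}|(\Gamma f_y)_i|^2$ are at most $8\beta N$ and $4C$, respectively. For at least half of the sign vectors, these two quantities are at most $32\beta N$ and $16C$. Among those vectors there is a set $Y$ on which $I_y$ is a fixed set $I_0$, with
\begin{equation}\label{Ysize}
2^{-M}\#Y\ge\tfrac12e^{-N\Ent(32\beta)} .
\end{equation}

Let $Q$ be the orthogonal projection of $\CC^N$ whose kernel is $\CC^{I_0}+\Gamma(1_EZ)$. Since $f_y-T_y'\in1_EZ$, we have $|Q\Gamma T_y'|^2\le16C$ for $y\in Y$. The operator $\Gamma^*\Gamma$ has at most $16n^2/N$ eigenvalues below $1/2$. It differs from $\Gamma^*Q\Gamma$ by an operator of rank at most $32\beta N+\beta n$. Let $W_0$ be spanned by $Z$ and the eigenvectors of $\Gamma^*Q\Gamma$ with eigenvalue below $1/2$. For small $\beta$,
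$$
\dim W_0\le16n^2/N+34\beta N\le\delta n/2 .
$$
Put $U'=(I-\Pi_{W_0})R^+$, where the projection is orthogonal for $\|\cdot\|_\rho$. Since $R^+y-T_y'\in Z$,
\begin{equation}\label{Uprime}
\|U'y\|_\rho^2\le2|Q\Gamma T_y'|^2\le32C,\qquad y\in Y .
\end{equation}

Let $a_1'\ge\dots\ge a_M'$ be the singular values of $U'$, and $a'_{M+1}=0$. Let $\Pi_d$ project onto the span of its first $d$ right singular vectors. By \eqref{conc}, the proportion of sign vectors with $|\Pi_dy|^2<d/4$ for some $d>\delta n/2$ is at most $2ne^{-c\delta n}$. For small $\beta$ and large $n$, this is less than the right side of \eqref{Ysize}. So some $y\in Y$ satisfies
$$
\|U'y\|_\rho^2=\sum_d\big(a_d'^2-a_{d+1}'^2\big)|\Pi_dy|^2\ge\frac14\sum_{d>\delta n/2}d\,\big(a_d'^2-a_{d+1}'^2\big)\ge\frac14\sum_{d>\delta n/2}a_d'^2 .
$$
Finally, $R^+-U'$ has rank at most $\dim W_0$, so $a_{d+\dim W_0}\le a_d'$. The lemma follows from \eqref{Uprime}.
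\end{proof}

We need scales at which $\tau$ varies little. In the next lemma, a \emph{dyadic number} is one of $1,\frac12,\frac14,\dots$.

\begin{lemma}\label{scalelemma}
Let $C_0>0$, $\eta\in(0,1)$ and $J\ge1$. There is $\delta_*>0$ with the following property. For every non-increasing function $\tau$ from the dyadic numbers to $[0,C_0]$, there are dyadic numbers $\delta,u_1,\dots,u_J$ with $u_J=1/4$, $u_l\le u_{l+1}/32$, $\delta_*\le\delta\le\eta u_1$, and
\begin{equation}\label{scales}
\tau(\delta)-\tau(4u_l)<\eta u_{l+1}\quad(1\le l<J),\qquad\tau(\delta/2)-\tau(\delta)<u_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a given $\tau$, the limit $\tau(0+)$ exists. Choose $u_{J-1},\dots,u_1$ in turn, so small that $\tau(0+)-\tau(4u_l)<\eta u_{l+1}$. Then choose $\delta\le\eta u_1$ with $\tau(0+)-\tau(\delta)<u_1^2$. This gives \eqref{scales}.

The functions $\tau$ form a compact set in the product topology. For fixed $\delta,u_1,\dots,u_J$, the conditions \eqref{scales} define an open subset. Finitely many such subsets cover, and we let $\delta_*$ be the least $\delta$ that occurs.
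\end{proof}

The following proposition is the main step towards Theorem~\ref{pointtheo}. It is essential that $\gamma$ does not depend on the set $E$.

\begin{prop}\label{mainprop}
Let $q\ge1$, $A\ge1$ and $m\in(0,1]$. There is $\beta>0$, and for every $\lambda\ge1$ there is $\gamma>0$, with the following property. Let $E\subset\TT^q$ be open with $|E|\ge m$. If $n\ge n_0(q,A,m,\lambda,E)$ and $M\ge(1-\beta)n$, then at least one of the following holds.
\begin{enumerate}
\item[{\rm(i)}] For some $y\in\{\pm1\}^M$, every interpolant satisfies $|\{|T|>\lambda\}|>\beta$.
\item[{\rm(ii)}] For some $y\in\{\pm1\}^M$, every interpolant satisfies $|E\cap\{|T|>A\}|>\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $m_0=m^2/8$, $\eta=(m_0/12)^2$ and $C_0=384A^2$. Fix an integer $J>8e(2A+c_1)/m_0$, where $c_1$ is the absolute constant in \eqref{final} below. Let $\delta_*$ be given by Lemma~\ref{scalelemma}. Let $\beta\le\delta_*$ be given by Lemma~\ref{linlemma} for $\delta_*/2$. Choose $\theta\in(0,1/2)$ with $\theta+\Ent(\theta)\le\delta_*$, and then $\gamma>0$ with
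\begin{equation}\label{gammachoice}
\gamma(\lambda^2+1)\le\beta,\qquad\gamma^{\theta\delta_*}\le1/8 .
\end{equation}
Below, $n$ is large in terms of $q,A,m,\lambda,E$ only. Suppose that (i) and (ii) both fail. Then every sign vector $y$ has interpolants $T_y,T_y'$ with
$$
|E\cap\{|T_y|>A\}|\le\gamma,\qquad|\{|T_y'|>\lambda\}|\le\beta .
$$
In particular, the pair is admissible.

\medskip
\noindent\emph{Step 1. A linear operator.}
Fix a continuous $\phi$ with $0\le\phi\le1_E$ and $\int\phi\ge m/2$, and let $\rho=\phi+\lambda^{-2}$. Since $\lambda^{-2}\le\rho\le2$, we have $n/2\le K\le\lambda^2n$. The density of $\mu$ is therefore at most $\lambda^2+1$ on $E$, and at most $1$ outside $E$. So Lemma~\ref{linlemma} applies with
$$
B_y=(E\cap\{|T_y|>A\})\cup(\{|T_y'|>\lambda\}\setminus E),\qquad C=3A^2 ,
$$
and gives $\tau(\delta_*/2)\le C_0$. We apply Lemma~\ref{scalelemma} to $\min(\tau,C_0)$, which agrees with $\tau$ at all the points that occur in \eqref{scales}. This fixes $\delta,u_1,\dots,u_J$.

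Let $U$ be obtained from $R^+$ by replacing its $\lfloor\delta n\rfloor$ largest singular values by zero, and write $Uy=\sum_jy_j\ell_j$. Then $UR=I-\Pi_W$, where $\Pi_W$ is the $\|\cdot\|_\rho$-orthogonal projection onto a subspace $W\supset Z$. With the norm $\|\cdot\|_\rho$ on the range,
\begin{equation}\label{Ubounds}
\dim W\le2\delta n,\qquad\|U\|_\HS^2=\tau(\delta)\le C_0,\qquad\|U\|_\op^2\le\frac{\tau(\delta/2)-\tau(\delta)}{\delta n/3}\le\frac{3u_1^2}{\delta n}.
\end{equation}

\medskip
\noindent\emph{Step 2. A slowly varying weight.}
Let $w=n\phi/(2K)$. Then
\begin{equation}\label{wbounds}
0\le w\le\phi,\qquad w^2K\le n,\qquad\|wT\|_2\le\|T\|_\rho,\qquad\int w\ge m_0 .
\end{equation}
The last inequality follows from $(\int\phi)^2\le\int(\phi/K)\int\phi K$ and $\int\phi K\le\int\rho K=n$.

Since $\HH(\Omega)$ is shift invariant, $K(x+h)/K(x)$ lies between the minimum and the maximum over $u$ of $\rho(u)/\rho(u+h)$. Thus $w$ has a modulus of continuity that depends only on $\phi$ and $\lambda$. Taking a Fej\'er mean, we find a trigonometric polynomial $v$ with frequencies in $\{|k|\le r\}$ such that
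\begin{equation}\label{wv}
\|w-v\|\le\lambda^{-1}(\eta\delta_*/C_0)^{1/2}.
\end{equation}
Here $r$ does not depend on $\Omega$ or $\C$.

Let $\alpha$ be a uniformly random unit vector. Then $\PP(|\alpha\cdot k|\le r)\le c(q)r/|k|$ for $k\neq 0$. For any $L\ge1$, the expected number of pairs $k,k'\in\Omega$ with $|\alpha\cdot(k-k')|\le r$ is at most $n(2L+1)^q+c(q)rn^2/L$. Taking $L$ large and then $n$ large, we obtain a generic $\alpha$ with at most $(\delta_*n)^2$ such pairs. Every slab $\{b\le\alpha\cdot k\le b+r\}$ then contains at most $\delta_*n$ points of $\Omega$.

\medskip
\noindent\emph{Step 3. The bad pattern.}
Order $\Omega$ by increasing $\alpha\cdot k$. Let $\Omega^1,\dots,\Omega^J$ be consecutive blocks, starting from the first element, of sizes $\lceil u_ln\rceil$. We apply Lemma~\ref{mpslemma} with $p_l=u_ln$ to
$$
g(t)=\sum_j(w\ell_j)(x_j+t).
$$
For $k\in\Omega$ we have $\hat g(k)=\int w\,(URe_k)\,\overline{e_k}$. By \eqref{wbounds}, $|\hat g(k)-\int w|\le\|\Pi_We_k\|_\rho$. If $\psi$ runs through a $\|\cdot\|_\rho$-orthonormal basis of $W$, Bessel's inequality gives
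$$
\sum_{k\in\Omega}\|\Pi_We_k\|_\rho^2\le\sum_\psi\|\rho\psi\|_2^2\le2\dim W\le4\delta n .
$$
Averaging over $\Omega^l$ and using $\delta\le\eta u_1$, we obtain
\begin{equation}\label{mainterm}
\Big|\langle g,f_l\rangle-\int w\Big|\le2\sqrt\eta .
\end{equation}

Next let $l<J$, and regard $v$ and $w$ as multiplication operators into $L^2$. The function $S_{b_l}(vT)$ depends only on the coefficients of $T$ with $\alpha\cdot k\le b_l+r$. So the rank of $S_{b_l}vU$ is at most $\frac{32}{31}u_ln+J+\delta_*n\le3u_ln$. Let $Q_l$ be the orthogonal projection of $\CC^M$ with the same kernel as $S_{b_l}vU$. Then
$$
S_{b_l}wU=S_{b_l}wUQ_l+S_{b_l}(w-v)U(I-Q_l).
$$
The squared Hilbert--Schmidt norm of the first term is at most the sum of the $\lfloor3u_ln\rfloor$ largest squared singular values of $U$. This is at most $\tau(\delta)-\tau(4u_l)<\eta u_{l+1}$. That of the second term is at most $\eta\delta_*$, by \eqref{Ubounds}, \eqref{wv} and the inequality $\|T\|_2\le\lambda\|T\|_\rho$. Since $S_{b_l}$ commutes with shifts,
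\begin{equation}\label{errterm}
\|S_{b_l}g\|_2\le\sum_j\|S_{b_l}(w\ell_j)\|_2\le\sqrt n\,\|S_{b_l}wU\|_\HS\le2(\eta p_{l+1})^{1/2}.
\end{equation}

By \eqref{mpsineq}, \eqref{mainterm} and \eqref{errterm}, the function of Lemma~\ref{mpslemma} has inner product with $g$ of modulus at least $J(m_0-6\sqrt\eta)/2=m_0J/4$. Let $s=\lceil u_1n\rceil\le2p_1$. Passing to the real or imaginary part, we obtain $F:\TT^q\to[-1,1]$ with
\begin{equation}\label{pattern}
\|F\|_2^2\le1/s,\qquad\Big|\int gF\Big|\ge m_0J/8 .
\end{equation}

\medskip
\noindent\emph{Step 4. Random labels.}
Define $G$ by \eqref{Gdef}, and let $\bar y_j=\sin G(x_j)$. Given all the $t_i$ and $\sigma_i$, let $y_1,\dots,y_M$ be independent signs with means $\bar y_j$. Put $\xi_i=w(t_i)(Uy)(t_i)$. As in \eqref{corr}, Lemma~\ref{labellemma} and \eqref{pattern} give
\begin{equation}\label{lowercorr}
\Big|\EE\sum_i\sigma_i\xi_i\Big|=s\kappa\Big|\int gF\Big|\ge\frac{m_0J}{8e}\,s .
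\end{equation}

We estimate the second moment of $\xi_1$. Let $\bar y'$ be defined like $\bar y$, with the first term of $G$ omitted. Write $y=\bar y'+(\bar y-\bar y')+(y-\bar y)$, and consider the three corresponding parts of $\xi_1$.
\begin{itemize}
\item Since $\bar y'$ is independent of $t_1$, the first part has second moment $\EE\|wU\bar y'\|_2^2\le n\|U\|_\op^2$.
\item We have $\EE|\bar y-\bar y'|^2\le(\pi/2)^2n\|F\|_2^2\le c/u_1$. Since $w^2K\le n$, the second part has second moment at most $cn\|U\|_\op^2/u_1$.
\item By conditional independence, the third part has second moment at most $\sum_j\|w\ell_j\|_2^2\le n\|U\|_\op^2$.
\end{itemize}
The same bounds hold for each $\xi_i$. With \eqref{Ubounds}, the vector $\xi=(\xi_i)$ therefore satisfies
\begin{equation}\label{ximoment}
\EE|\xi|^2\le c\,s\,u_1/\delta .
\end{equation}

\medskip
\noindent\emph{Step 5. The correlation is bounded.}
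For $\mathcal I\subset\{1,\dots,s\}$, let $\Pi_{\mathcal I}$ be the orthogonal projection of $\CC^s$ onto
$$
\{(w(t_i)z(t_i))_{i=1}^s:z\in W\}+\CC^{\mathcal I}.
$$
Let $\mathcal I(y)=\{i:t_i\in E,\ |T_y(t_i)|>A\}$. Put $\xi_i'=w(t_i)T_y(t_i)$ for $i\notin\mathcal I(y)$, and $\xi_i'=0$ otherwise. Then $|\xi_i'|\le A$, because $0\le w\le1_E$. Since $Uy=T_y-\Pi_WT_y$, the vector $\xi-\xi'$ lies in the range of $\Pi_{\mathcal I(y)}$. Hence
\begin{equation}\label{uppercorr}
\Big|\sum_i\sigma_i\xi_i\Big|\le As+|\xi-\xi'|\,|\Pi_{\mathcal I(y)}\sigma|\le2As+|\xi|\,|\Pi_{\mathcal I(y)}\sigma| .
\end{equation}

For each \emph{fixed} sign vector $y$, we have $\PP(\#\mathcal I(y)>\theta s)\le2^s\gamma^{\theta s}$. There are at most $2^n$ sign vectors, and $\delta_*n\le s\le n$. By \eqref{gammachoice}, the inequality $\#\mathcal I(y)\le\theta s$ holds for all $y$ at once, outside an event of probability at most $2^{-n}$.

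Given the points $t_i$, the projections $\Pi_{\mathcal I}$ with $\#\mathcal I\le\theta s$ do not depend on $\sigma$. There are at most $e^{\delta n}$ of them, and each has rank at most $3\delta n$. By \eqref{maxconc},
$$
\EE|\Pi_{\mathcal I(y)}\sigma|^2\le c\delta n+s2^{-n}\le c\delta n .
$$
We take expectations in \eqref{uppercorr}, and use \eqref{ximoment}, the Schwarz inequality and $u_1n\le s$. This gives
\begin{equation}\label{final}
\Big|\EE\sum_i\sigma_i\xi_i\Big|\le(2A+c_1)s
\end{equation}
with an absolute constant $c_1$. By the choice of $J$, this contradicts \eqref{lowercorr}.
\end{proof}

\subsection{Proof of Theorem~\ref{pointtheo}}

We use three elementary observations.

\smallskip
\noindent(a) Let $f_0\in C^*$ and $\epsilon>0$. Suppose that every interpolant of $y$ exceeds $A/\epsilon$ in modulus on a subset of $E$ of measure greater than $\gamma$. Then, for one choice of sign, every interpolant of the labels $f_0(x_j)\pm\epsilon y_j$ exceeds $A$ in modulus on a subset of $E$ of measure greater than $\gamma/2$. Otherwise $(T_+-T_-)/(2\epsilon)$ gives a contradiction.

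\smallskip
\noindent(b) Fix $f$ and finitely many indices $\nu$. If $\tilde f$ is close enough to $f$, then at these indices every interpolant of $\tilde f$ is within uniform distance $1$ of an interpolant of $f$. This holds because each of the maps $R$ has a linear right inverse.

\smallskip
\noindent(c) For fixed $\Omega$ and $A$, the sets $\{|T|\le A\}$, $T\in\HH(\Omega)$, form a totally bounded family for the distance $|E\triangle E'|$. Indeed, they have the form $\{P\le0\}$, with $P$ in a finite dimensional space of real trigonometric polynomials. A sequence of nonzero $P$'s has, after normalization, a subsequence with a nonzero limit. The zero set of the limit is null, so the indicator functions converge almost everywhere. Intersections of finitely many totally bounded families are again totally bounded.

\medskip
\noindent\emph{Case 1. There is $\beta>0$ such that, for every $\lambda\ge1$, statement {\rm(i)} of Proposition~\ref{mainprop} holds for infinitely many $\nu$.}

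For positive integers $A,p$, let $\mathcal U(A,p)$ be the set of $f\in C^*$ for which there is $\nu>p$ such that every interpolant of $f$ at index $\nu$ has $|\{|T|>A\}|>\beta/2$. Values $\pm\epsilon$ on a finite set extend to a continuous function of norm $\epsilon$. So (a), with $E=\TT^q$, shows that $\mathcal U(A,p)$ is dense. By (b), its interior contains the dense set $\mathcal U(A+1,p)$. The intersection $\mathcal R$ of these interiors is a dense $G_\delta$ set by Baire's theorem. Statement (I) holds on $\mathcal R$, with $\beta/2$ in place of $\beta$.

\medskip
\noindent\emph{Case 2. For every $\beta>0$ there is $\lambda\ge1$ such that {\rm(i)} fails for all large $\nu$.}

Now let $\mathcal U(A,p)$ be the set of $f$ for which there is a finite set $\mathcal N$ of indices such that every choice of interpolants satisfies
$$
\Big|\Big\{\max_{\nu\in\mathcal N}|T_\nu|\le A\Big\}\Big|<1/p .
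$$
If all these sets are dense, then (b) and Baire's theorem give (II) as above.

Fix $f_0\in C^*$ and $\epsilon\in(0,1)$. Let $\beta$ be given by Proposition~\ref{mainprop} for the level $A/\epsilon$ and $m=1/p$. Let $\lambda$ be given by the hypothesis of Case 2, and then let $\gamma$ be given by the proposition. We build $\mathcal N$ in rounds, starting from the empty set, and assign labels to the points of the sets $\C_\nu$, $\nu\in\mathcal N$.

At the start of a round, consider all the sets $\{\max_{\nu\in\mathcal N}|T_\nu|\le A\}$, with $T_\nu\in\HH(\Omega_\nu)$, that have measure at least $1/p$. In the first round the only such set is $\TT^q$. By (c) and the regularity of the measure, there are finitely many open sets $E$ of measure at least $1/p$ such that each of these sets is within $\gamma/4$ of one of them.

For each of these open sets in turn, we add a new large index $\nu$ to $\mathcal N$. The number of points that already have labels does not depend on $\nu$, so at least $(1-\beta)n_\nu$ points of $\C_\nu$ have none. Statement (i) fails for these points, since it fails for $\C_\nu$. Hence (ii) holds for them. By (a), we can give them labels within $\epsilon$ of the values of $f_0$ so that every interpolant at index $\nu$ has $|E\cap\{|T_\nu|>A\}|>\gamma/2$.

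Consequently, whichever interpolants are chosen, the set $\{\max_{\nu\in\mathcal N}|T_\nu|\le A\}$ either has measure less than $1/p$ at the start of a round, or loses measure at least $\gamma/4$ during it. After $\lceil4/\gamma\rceil$ rounds, its measure is less than $1/p$. Only finitely many labels have been assigned, so they are the values of some $f\in C^*$ with $\|f-f_0\|\le\epsilon$. This $f$ lies in $\mathcal U(A,p)$, which proves (II).

\medskip
Finally, (I) gives $|\{\sup_\nu|T_\nu|>\lambda\}|\ge\beta$ for every $\lambda$. Letting $\lambda\to\infty$ proves the last assertion of the theorem.\qed

\subsection{Proof of Corollary~\ref{deepcor}}

In part (a), $\|T\circ\Psi\|=\|T\|$ because $\Psi$ is onto. The argument for \eqref{lowerstab} gives the lower bound $\epsilon\Lambda(\Omega,\Psi(\C))$, and we apply Theorem~\ref{logtheo}. In part (b), take $f\in\mathcal R$. The preimage under $\Psi$ of a set of positive Haar measure has positive probability.\qed

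\section{Conclusions and open problems}

For shift-invariant linear models on the torus, over-parametrization by a constant factor is the exact threshold at which zero training error becomes compatible with convergence for all continuous targets. Any factor larger than $1$ permits uniform convergence for suitable frequencies and data. If the factor tends to $1$, no choice of frequencies, data and algorithm permits even convergence almost everywhere.

Three questions remain. First, in case (I) of Theorem~\ref{pointtheo} we prove divergence only on a set of positive measure. For Lagrange interpolation on an interval, the theorem of Erd\H os and V\'ertesi gives full measure. We do not know whether this is so for arbitrary frequencies. Second, we do not know the best exponent in Corollary~\ref{ballcor} when $n-M$ is a small fixed proportion of $n$. Third, our frequencies and hidden layers do not depend on the labels. Some restriction is necessary here, since by Kronecker's theorem a single neuron with a very large weight can approximate any labels in $[-1,1]$ at generic points. It would be interesting to find the trade-off when the weights are trained as well, subject to a bound on their size.

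\end{document}
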